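\documentclass[onecolumn,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\CB}{\mathbf{C}^{\mathrm{BICM}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Parallel BICM over Mixing Markov Channels:\\ Exact Equivalence to a Binary Memoryless Channel at Finite Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel bit interleaved coded modulation (PBICM), due to Ingber and Feder, turns a memoryless channel into an exactly memoryless binary channel and attains the BICM capacity. We extend this exact equivalence to channels with memory. The channel must have known statistics and a stationary Markov state, finite or not, whose maximal correlation decays to zero. The receiver adds a small amount of correlated noise, which cancels the dependence left by a finite interleaver. The interleaver depth does not depend on the code, its length or the target error probability. With successive decoding, where the equivalence refers to correct feedback, a single binary code reaches any rate below the information rate of i.i.d.\ inputs. The frame error probability is within a constant factor of the error probability of that code on one binary memoryless symmetric channel. For a finite state space, the added noise can be generated in linear expected time. For positively correlated Gilbert--Elliott channels, with equally spaced bits and no decision feedback, the capacity that we give up has the smallest possible order in the depth.
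\end{abstract}

\section{Introduction}

Bit interleaved coded modulation (BICM) \cite{Zehavi} lets a designer use a binary code on a nonbinary channel, most often a fading channel. Its classical analysis \cite{Caire} assumes an infinite interleaver, so that the code sees a binary memoryless channel. The mismatched-decoding analysis of \cite{Martinez} drops that assumption, but it concerns random codes and gives no guarantee for a prescribed code and decoder.

Ingber and Feder \cite{IF} obtained such a guarantee with parallel BICM (PBICM). They combined a finite interleaver with a binary dither, a device also used in \cite{Hou}. Their main theorem says that every encoder-decoder pair then sees \emph{exactly} a binary memoryless symmetric (BMS) channel. The theorem has two limitations: the physical channel must be memoryless, and the rate cannot exceed the BICM capacity. For slow fading they appeal to a further symbol interleaver, whose effect they do not analyze.

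For memoryless channels, it is known that diagonal layering \cite{Foschini} and delayed BICM \cite{Ma,Liao} recover the lost rate. For channels with memory, the results closest to ours are of three kinds.
\begin{itemize}
\item Interleaving with decision feedback approaches the information rate \cite{Mushkin,Goldsmith,Soriaga}, even with a single code \cite{Narayanan}. The subchannels are in general memoryless only at infinite depth. Li and Collins \cite{Li} bound the loss in mutual information at finite depth, but this does not control the error probability of a given code.
\item Pfister, Kashyap, Chamberland and Reeves \cite[Lemma 27]{Pfister} show that a blocked and interleaved indecomposable finite-state channel is close to a memoryless one in total variation. Their bound is linear in the code length $n$ and exponentially small in the depth. Using it to transfer an error probability $p$ requires depth of order $\log(n/p)$. At fixed depth one can sometimes bound a likelihood ratio instead. This costs a factor exponential in $n$, so it helps only when $p$ is exponentially small.
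\item Particular code families have been treated directly, including polar codes \cite{Shuval}, Reed--Muller codes \cite{Pfister} and spatially coupled codes \cite{Kasai}.
\end{itemize}

We show that the dependence left by a finite interleaver can be cancelled completely. The receiver flips and erases a small fraction of its own bit decisions. It correlates these operations so that the total noise has independent coordinates. We call the scheme \emph{whitened PBICM}. We know of no earlier reduction that is exact at fixed depth, with arbitrarily small rate loss, even for the Gilbert--Elliott channel.

Throughout, the channel has a stationary Markov state and known statistics, and the terminals share randomness as in \cite{IF}. We prove the following.
\begin{itemize}
\item If the maximal correlation of the state across the interleaver is below an explicit constant, each decoder sees exactly a BMS channel, for every $n$ (Theorem~\ref{thm:eq}). Under successive decoding this refers to correct feedback. The main theorem of \cite{IF} is a special case.
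\item For every code and decoder, the actual frame error probability is then within a constant factor of the error probability on that BMS channel (Corollary~\ref{cor:pe}).
\item If the maximal correlation decays to zero, all rates below the information rate of i.i.d.\ inputs are reached at a depth independent of $n$. With a block mapper, so are all rates below the Shannon capacity of an indecomposable finite-state channel with finite alphabets (Theorem~\ref{thm:cap}).
\item On a positively correlated Gilbert--Elliott channel without decision feedback, exactness always costs capacity. Our loss has the optimal order for equally spaced bits. As the allowed loss tends to zero, no other placement of the bits saves more than a factor $2+o(1)$ in depth (Theorem~\ref{thm:conv}).
\end{itemize}

Several tools are borrowed. Blocking followed by decimation is used in \cite{Pfister}. Our erasures are a thinning of the kind used in comparisons with product measures \cite{LSS}. Our flips are a binary analogue of adding Gaussian noise to flatten a spectrum; the difficulty in the binary case is to show that the required noise distribution exists. For this we use an induction on ratios of partition functions, in the style of Dobrushin (see \cite{Scott}). The sampler uses the principle that absence of complex zeros permits local approximation (see \cite{Barvinok}). A reduction in the opposite direction, from independent to dependent noise, appears for learning parities in \cite{Golowich}.

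Section~\ref{sec:model} sets up the model. Section~\ref{sec:scheme} describes the scheme and proves the equivalence. Section~\ref{sec:it} treats capacity, error exponents and converses. An example and a discussion are in Sections~\ref{sec:num} and~\ref{sec:disc}.

\section{The Communication Model}\label{sec:model}

Notation: logarithms are to base 2, $h$ is the binary entropy function, $[i,j]=\{i,\dots,j\}$, and $|v|$ is the Hamming weight of $v$. We write $\bC(V)$ for the mutual information of a binary-input channel $V$ with equiprobable input. Put
\[
\varphi(\theta)=1-h\big((1-\theta)/2\big),\qquad 0\le\theta\le1 .
\]
This function is convex, with $\varphi(0)=0$ and $\varphi(1)=1$. Hence $\varphi(\theta)/\theta$, taken to be $0$ at $\theta=0$, is nondecreasing and lies in $[0,1]$.

\subsection{Channel model}

The channel is a kernel $W(dy,d\sigma'|x,\sigma)$. At time $t$, it maps the input $X_t$ and the state $\sigma_{t-1}$ to an output $Y_t$ and a new state $\sigma_t$. The input alphabet $\mathcal X$ is finite. The output space and the state space $\Sigma$ are standard Borel. A mapper $\mu:\{0,1\}^L\to\mathcal X$ converts a label $B=(B_0,\dots,B_{L-1})$ into an input. We call $l$ the \emph{level} of the bit $B_l$.

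When the labels are i.i.d.\ uniform, the state is a Markov chain. We assume that it starts from a stationary law $\pi$. Let $\Pi$ be its transition operator on $L^2(\pi)$, and let $P$ be the orthogonal projection onto the constants.

\begin{defn}
The maximal correlation at lag $k\ge0$ is $\beta_k=\|\Pi^k-P\|$. The channel is \emph{mixing} if $\beta_k\to0$.
\end{defn}

The sequence $\beta_k$ is nonincreasing. Since $\Pi^k-P=(\Pi-P)^k$ for $k\ge1$, it decays exponentially whenever it tends to zero.

A memoryless channel has one state and $\beta_0=0$. An indecomposable finite-state channel \cite{Gallager} is mixing for every mapper, because it forgets its initial state for every input sequence. Gauss--Markov fading with coefficient $|\alpha|<1$ has $\beta_k=|\alpha|^k$, by the classical formula for the maximal correlation of Gaussian variables. This holds whether or not the output includes the fading gain.

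With i.i.d.\ uniform labels, define
\[
\CB=\sum_{l=0}^{L-1}I(B_l;Y),\qquad I_T=\frac1T I(X_1^T;Y_1^T),\qquad I_\infty=\lim_{T\to\infty}I_T,
\]
where $(B,Y)$ refers to one channel use. Independence of the inputs and stationarity make $TI_T$ superadditive. Thus the limit exists and equals $\sup_T I_T$. Also $\CB\le I_1\le I_\infty$.

\subsection{Ideal interleaving}

We consider two modes of demapping. In the \emph{parallel} mode, the observation for level $l$ is $O_l=Y$. In the \emph{successive} mode, it is $O_l=(Y,B_0,\dots,B_{l-1})$.

Let $V^*$ be the BMS channel that maps a bit $b$ to $(l,O_l,b\oplus B_l)$, where $l$ is uniform and $(l,B,Y)$ is independent of $b$. This is the channel that dither and an ideal interleaver would produce. In the parallel mode it is the channel $\overline W$ of \cite{IF}. By the chain rule,
\begin{equation}\label{eq:ideal}
L\,\bC(V^*)=\sum_l I(B_l;O_l)=
\begin{cases}\CB&\text{in the parallel mode},\\ I_1&\text{in the successive mode}.\end{cases}
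\end{equation}

\section{The Whitened PBICM Scheme}\label{sec:scheme}

\subsection{Interleaver design}

A frame consists of $D$ \emph{streams}, which use the channel in turn, one symbol each. We call $D$ the \emph{depth}. Each stream carries $K$ codewords of the same binary code of length $n$, numbered $j=0,\dots,K-1$. Every code bit is XORed with an independent uniform dither bit.

The labels of a stream form an array with $J$ rows and $n$ columns, which is sent row by row. Column $k$ holds the $k$th dithered bit of each of the $K$ codewords. The placement is governed by independent shifts $s_1,\dots,s_n$, uniform on $[0,L-1]$.
\begin{itemize}
\item \emph{Parallel mode.} Here $J=1$ and $K=L$. The bit of codeword $j$ goes to level $(j+s_k)\bmod L$. This is the cyclic interleaver of \cite{IF}.
\item \emph{Successive mode.} Here $J\ge1$ is arbitrary and $K=(J-1)L+1$. Write down $s_k$ fill bits, then the $K$ dithered bits in order, then $L-1-s_k$ fill bits. Cut this string into $J$ labels. The fill bits are i.i.d.\ uniform.
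\end{itemize}
The receiver knows the dithers, the shifts and the fill bits. Both modes have three properties.
\begin{enumerate}
\item[(P1)] For fixed codewords and shifts, all the labels in the frame are i.i.d.\ uniform.
\item[(P2)] The levels $(j+s_k)\bmod L$ of the bits of any one codeword are i.i.d.\ uniform.
\item[(P3)] Any two bits of one codeword are sent at least $D$ channel uses apart.
\end{enumerate}
In the successive mode, the levels below a bit of codeword $j$ hold only fill bits and bits of earlier codewords. The receiver can therefore form $O_l$ by decoding each stream in order.

The next lemma describes the dependence that survives interleaving. Write $\beta=\beta_{D-1}$.

\begin{lem}\label{lem:exp}
Let the labels be i.i.d.\ uniform, and let $t_1<\dots<t_m$ be times at least $D$ apart. Let $\psi_i\in[-1,1]$ be a function of the label and output at time $t_i$ and of its own independent randomness. Then, for every interval $I\subseteq[1,m]$,
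\begin{equation}\label{eq:exp}
\EE\prod_{i\in I}\psi_i=\sum_{\mathcal P}\ \prod_{I'\in\mathcal P}\kappa_{I'},
\end{equation}
where $\mathcal P$ ranges over the partitions of $I$ into intervals. The number $\kappa_{I'}$ depends only on the functions and times indexed by $I'$. Moreover, $\kappa_{\{i\}}=\EE\psi_i$, and $|\kappa_{I'}|\le\beta^{|I'|-1}$ for $|I'|\ge2$.
\end{lem}

\begin{proof}
Define $(M_iu)(\sigma)=\EE[\psi_i\,u(\sigma_{t_i})\mid\sigma_{t_i-1}=\sigma]$. Since $|M_iu|\le\Pi|u|$, we have $\|M_i\|\le1$. Put $G_i=\Pi^{t_{i+1}-t_i-1}$. The Markov property gives
\begin{equation}\label{eq:op}
\EE[\psi_i\cdots\psi_j]=\langle1,M_iG_iM_{i+1}\cdots G_{j-1}M_j1\rangle .
\end{equation}
Write each $G_k$ as $P+(G_k-P)$ and expand. Every occurrence of $P$ splits the inner product into two factors. This yields \eqref{eq:exp} with
\[
\kappa_{[i,j]}=\langle1,M_i(G_i-P)M_{i+1}\cdots(G_{j-1}-P)M_j1\rangle .
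\]
The bound follows from $\|G_k-P\|\le\beta$.
\end{proof}

\subsection{Whitening noise}

A \emph{quantizer} for level $l$ maps $O_l$, possibly at random, to a hard decision $\hat B$ and a reliability class $A$ from a finite set. Its noise is $N=B_l\oplus\hat B$. Put
\[
q_l(a)=\Pr\{A=a\},\qquad \theta_l(a)=\EE[(-1)^N\mid A=a].
\]
A level may instead be \emph{discarded}, in which case its bits are always erased. The quantizers have \emph{resolution} $\gamma\in(0,1]$ if $q_l(a)\theta_l(a)\ge\gamma$ for every class of every level that is not discarded. Lemma~\ref{lem:quant} will show that this requirement costs at most $2\gamma$ in capacity.

\begin{defn}
For $\delta\in(0,1)$, the BMS channel $V_\delta$ acts on a bit $b$ as follows. It draws a uniform level $l$. If $l$ is discarded, it outputs the erasure $(l,*)$. Otherwise it outputs $(l,*)$ with probability $\delta$, and $(l,a,b\oplus N')$ with probability $(1-\delta)q_l(a)$. Given $(l,a)$, the bit $N'$ equals $1$ with probability
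\[
p_{l,a}=\tfrac12\big(1-(1-\delta)\theta_l(a)\big).
\]
\end{defn}

Fix the shifts and one codeword. Number its bits at nondiscarded levels as $1,\dots,m$, in order of transmission. The quantizers give classes $A_i$ and noises $N_i$. Fix a class sequence $a$, and let $q_i,\theta_i$ be the parameters of the class $a_i$ at the level of bit $i$. For $v\in\{0,1\}^m$ and an interval $I$, define
\begin{equation}\label{eq:Z}
Z_I(v)=\frac{\EE\prod_{i\in I}\mathbf 1\{A_i=a_i\}(-1)^{v_iN_i}}{\prod_{i\in I}q_i\theta_i^{v_i}},\qquad Z_i=Z_{[1,i]},\qquad Z_0=Z_\emptyset=1 .
\end{equation}
The expectation is under i.i.d.\ uniform labels. It is determined by $a$, the shifts and the channel statistics.

Having observed $A=a$, the \emph{whitener} performs two operations, with independent randomness.
\begin{enumerate}
\item It XORs the hard decisions with a vector $z$ drawn from
\begin{equation}\label{eq:Q}
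Q_a(z)=2^{-m}\sum_{v}(-1)^{v\cdot z}(1-\delta)^{|v|}\frac{Z_m(0)}{Z_m(v)} .
\end{equation}
\item Independently for each $i$, it keeps bit $i$ with probability
\begin{equation}\label{eq:keep}
(1-\delta)\,Z_{i-1}(0)/Z_i(0).
\end{equation}
Otherwise it erases both the bit and its class.
\end{enumerate}
The receiver then removes the dither and passes the result to the binary decoder. The key step is to show that \eqref{eq:Q} and \eqref{eq:keep} are probabilities, under a condition that does not involve $m$.

\begin{lem}\label{lem:white}
Suppose that the resolution is $\gamma$ and that
\begin{equation}\label{eq:cond}
\beta_{D-1}\le(\delta\gamma/40)^2 .
\end{equation}
Then, for every $m$ and $a$, no $Z_i(v)$ vanishes, the numbers \eqref{eq:keep} lie in $[0,1]$, and $Q_a$ is a probability distribution.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:exp} to the numerator of \eqref{eq:Z}, and put $c_I=\kappa_I/\prod_{i\in I}q_i\theta_i^{v_i}$. The function $c_I$ depends only on $(v_i)_{i\in I}$. Sorting partitions by their last interval gives
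\begin{equation}\label{eq:rec}
Z_i=Z_{i-1}+\sum_{k=1}^{i-1}c_{[i-k,i]}Z_{i-k-1},\qquad |c_{[i-k,i]}|\le(4\beta)^k\gamma^{-k-1}.
\end{equation}
The factor $4^k$ is slack reserved for the Appendix. Steps 1 and 2 use only \eqref{eq:rec} and the locality of $c_I$, and they remain valid for complex $c_I$.

\emph{Step 1: successive ratios are close to one.}
A function $g$ of $v_1,\dots,v_i$ has an expansion $g(v)=\sum_e g^\flat(e)(-1)^{v\cdot e}$ over binary vectors $e$ supported in $[1,i]$. Let $d_i(e)$ be the least $d\ge0$ such that $e$ is supported in $[i-d+1,i]$. Put
\[
w=6/\delta,\qquad \|g\|_i=\sum_e|g^\flat(e)|\,w^{d_i(e)} .
\]
This norm dominates the supremum norm. It is submultiplicative, because $d_i(e\oplus e')\le d_i(e)+d_i(e')$. We prove by induction that $Z_i$ never vanishes and that
\begin{equation}\label{eq:g}
g_i:=Z_{i-1}/Z_i\quad\text{satisfies}\quad\|g_i-1\|_i\le\tfrac12 .
\end{equation}

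Assume this for all smaller indices. By \eqref{eq:rec}, $Z_i/Z_{i-1}=1+u_i$, where
\[
u_i=\sum_{k=1}^{i-1}c_{[i-k,i]}\,g_{i-k}\cdots g_{i-1}.
\]
Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_e|c^\flat_{[i-k,i]}(e)|\le2^{(k+1)/2}\sup|c_{[i-k,i]}| .
\]
Suppose that $e$ is supported in $[i-k,i]$, and that $e^j$ is supported in $[1,j]$ for each $j$ in some subset of $[i-k,i]$. Then the XOR of these vectors has $d_i$ at most $k+1+\sum_jd_j(e^j)$. Put $x=\sqrt2\,w/\gamma$. Using $\|g_j\|_j\le3/2$, we obtain
\[
\|u_i\|_i\le\sum_{k\ge1}x^{k+1}(4\beta)^k(3/2)^k=\frac{6\beta x^2}{1-6\beta x}.
\]
By \eqref{eq:cond}, $6\beta x^2\le0.27$. Since $x>8$, also $6\beta x<0.04$. Thus $\|u_i\|_i<1/3$. Hence $Z_i\ne0$, and the series $g_i-1=\sum_{k\ge1}(-u_i)^k$ proves \eqref{eq:g}.

Estimating the same sum in the supremum norm gives
\begin{equation}\label{eq:sup}
|u_i|\le\gamma^{-1}\sum_{k\ge1}(6\beta/\gamma)^k\le12\beta/\gamma^2\le\delta .
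\end{equation}

\emph{Step 2: inverting one ratio at a time.}
For $z\in\{0,1\}^m$, let
\[
f_i(z)=2^{-m}\sum_v(-1)^{v\cdot z}(1-\delta)^{|v|}/Z_i(v).
\]
Then $f_0(z)=\prod_j\nu(z_j)$, where $\nu(1)=\delta/2$ and $\nu(0)=1-\delta/2$. Since $Z_i$ depends only on $v_1,\dots,v_i$, the function $f_i$ is a function of $z_1,\dots,z_i$ times $\prod_{j>i}\nu(z_j)$. Also $f_i(z)=\sum_eg_i^\flat(e)f_{i-1}(z\oplus e)$. We prove by induction that
\begin{equation}\label{eq:f}
f_i(z)=f_{i-1}(z)\big(1+\eps_i(z)\big),\qquad|\eps_i(z)|\le\tfrac12 .
\end{equation}

Assume this for all smaller indices, so that $f_0,\dots,f_{i-1}$ never vanish. Let $e$ be supported in $[1,i]$, with $d=d_i(e)\ge1$. Replacing $z$ by $z\oplus e$ affects only $d$ factors $\nu$ in $f_{i-d}$. It therefore multiplies $|f_{i-d}|$ by at most $(2/\delta)^d$. It multiplies each $|1+\eps_j|$, for $i-d<j<i$, by at most $3$. Hence
\begin{equation}\label{eq:flip}
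|f_{i-1}(z\oplus e)|\le w^{d_i(e)}|f_{i-1}(z)| ,
\end{equation}
which is also true for $e=0$. It follows that
\[
|\eps_i(z)|=\Big|\sum_e(g_i-1)^\flat(e)\frac{f_{i-1}(z\oplus e)}{f_{i-1}(z)}\Big|\le\|g_i-1\|_i\le\tfrac12 .
\]
This proves \eqref{eq:f}. Only $d-1$ factors of $3$ were used, so \eqref{eq:flip} now holds with $f_i$ in place of $f_{i-1}$ as well.

\emph{Step 3: conclusion.}
For the actual channel, all these quantities are real. By \eqref{eq:sup}, $Z_i(0)/Z_{i-1}(0)\ge1-\delta$. Thus $Z_m(0)>0$, and \eqref{eq:keep} lies in $[0,1]$. By \eqref{eq:f}, $Q_a=Z_m(0)f_m$ is positive. Summing \eqref{eq:Q} over $z$ leaves only the term $v=0$, so the total mass is one.
\end{proof}

\subsection{Model equivalence}

\begin{theorem}\label{thm:eq}
Let the channel be as in Section~\ref{sec:model}, let the quantizers have resolution $\gamma$, and let $\delta\in(0,1)$ satisfy \eqref{eq:cond}. In the successive mode, let the demapper be supplied with the correct lower-level bits. Then, for every $n$ and every choice of the $DK$ words in $\{0,1\}^n$, the input of the decoder of any one word $b$ has exactly the law $\prod_{k=1}^nV_\delta(\cdot|b_k)$.

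If $\beta_{D-1}=0$, the quantizer and the whitener can be omitted, and the same holds with $V^*$ in place of $V_\delta$.
\end{theorem}

\begin{proof}
Condition on the shifts. By (P1), the law of $(A,N)$ does not depend on the words, and it is the law used in \eqref{eq:Z}. By (P3), Lemma~\ref{lem:white} applies. After whitening and removal of the dither, a kept bit equals the code bit XORed with $N_i'=N_i\oplus z_i$.

Given $A=a$, the vectors $N$ and $z$ are independent. Equations \eqref{eq:Z} and \eqref{eq:Q} give
\[
\EE[(-1)^{v\cdot N'}\mid A=a]
=\Big(\frac{Z_m(v)}{Z_m(0)}\prod_i\theta_i^{v_i}\Big)\Big((1-\delta)^{|v|}\frac{Z_m(0)}{Z_m(v)}\Big)
=\prod_i\big((1-\delta)\theta_i\big)^{v_i}.
\]
Thus, given $A$, the bits $N_i'$ are independent and have the crossover probabilities of $V_\delta$.

Let $A_i'=A_i$ if bit $i$ is kept, and $A_i'=*$ otherwise. The probability \eqref{eq:keep} depends only on $a_1,\dots,a_i$. Hence, given $A_1^{i-1}=a_1^{i-1}$ and all earlier erasure decisions, the event $A_i=a_i$ has probability $q_iZ_i(0)/Z_{i-1}(0)$. The event $A_i'=a_i$ therefore has conditional probability $(1-\delta)q_i$, whatever the past. So the $A_i'$ are independent and have the law prescribed by $V_\delta$.

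Given $A$, the erasure decisions are independent of $N'$. Consequently, given $(A,A')$, the kept bits of $N'$ have a product law that depends only on $A'$. This proves the claim conditionally on the shifts. The shifts enter the resulting law only through the levels, which are i.i.d.\ uniform by (P2).

If $\beta_{D-1}=0$, Lemma~\ref{lem:exp} shows that the label-output pairs seen by one codeword are independent. Each dither bit is the XOR of the code bit and the transmitted bit. Together with (P2), this gives $V^*$.
\end{proof}

Theorem 1 of \cite{IF} is the case of one state, $D=1$ and the parallel mode. A decoder that expects log-likelihood ratios is given $\pm\log\frac{1-p_{l,a}}{p_{l,a}}$, or $0$ for an erasure. These are the exact values for $V_\delta$. For finite $\Sigma$, the Appendix implements the whitener in $O(n)$ expected operations.

\subsection{Error probability analysis}

The next statement concerns the actual receiver, which feeds back its own decisions in the successive mode. Messages are independent and uniform.

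\begin{cor}\label{cor:pe}
Assume \eqref{eq:cond}. Take any binary code and decoder, with codeword error probability $p$ on $V_\delta$. The probability $p_e$ that some message in the frame is decoded incorrectly satisfies
\[
p\le p_e\le DK\,p .
\]
In the parallel mode, the bit error rate equals that of the code and decoder on $V_\delta$.
\end{cor}

\begin{proof}
Run the actual receiver and the receiver with correct feedback on the same random numbers. They agree up to and including the first decoding error, so their frame error events coincide. For the second receiver, this event is a union of $DK$ events, each of probability $p$ by Theorem~\ref{thm:eq}. The parallel mode uses no feedback, so there the theorem applies directly to each actual decoder.
\end{proof}

\section{Information Theoretical Analysis}\label{sec:it}

\subsection{Capacity}

We first bound the cost of quantization and whitening, uniformly over all channels.

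\begin{lem}\label{lem:quant}
For every $\gamma\in(0,1]$, there are quantizers of resolution $\gamma$ such that, for all $\delta\in(0,1)$,
\[
\bC(V_\delta)\ge\bC(V^*)-2\gamma-\delta-h(\delta/2).
\]
\end{lem}

\begin{proof}
Fix a level. Let $\hat B$ be the MAP decision, and let $\Theta=|2\Pr\{B_l=0|O_l\}-1|$. Then $\EE[(-1)^N|O_l]=\Theta$ and $I(B_l;O_l)=\EE\varphi(\Theta)\le\EE\Theta$. If $\EE\Theta<\gamma$, discard the level, losing less than $\gamma$.

Otherwise, divide $[0,1]$ into $\lfloor\EE\Theta/\gamma\rfloor$ consecutive intervals, and let $A$ be the interval containing $\Theta$. Splitting atoms at random, we can make $q_l(a)\theta_l(a)=\EE[\Theta\mathbf 1\{A=a\}]$ equal to the same number $\gamma'\in[\gamma,2\gamma]$ for all $a$. The loss from quantization is
\[
\sum_a\EE\Big[\Theta\mathbf 1\{A=a\}\Big(\frac{\varphi(\Theta)}{\Theta}-\frac{\varphi(\theta_l(a))}{\theta_l(a)}\Big)\Big].
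\]
The number $\theta_l(a)$ lies in the $a$th interval. So the $a$th term is at most $\gamma'$ times the increase of $\varphi(\theta)/\theta$ over that interval. The sum is at most $\gamma'\le2\gamma$.

Passing from the quantized channel to $V_\delta$ adds an independent flip of probability $\delta/2$, which raises the noise entropy by at most $h(\delta/2)$. It also adds erasures, which cost at most $\delta$.
\end{proof}

Write $\eta(\delta)=3\delta+h(\delta/2)$.

\begin{theorem}\label{thm:cap}
\begin{enumerate}
\item[(a)] If $\delta\in(0,1)$ and $\delta\ge7\beta_{D-1}^{1/4}$, there are quantizers satisfying \eqref{eq:cond} for which
\[
L\,\bC(V_\delta)\ge
\begin{cases}\CB-L\eta(\delta)&\text{in the parallel mode},\\ I_1-L\eta(\delta)&\text{in the successive mode}.\end{cases}
\]
\item[(b)] Let $W$ be mixing and let $0<R<I_\infty$. There are integers $T,J$, a BMS channel $V$ with finite output, and a rate $r<\bC(V)$ with the following property. For every $n$, any binary code of length $n$ and rate at least $r$ gives a scheme of rate at least $R$ on $2JTn$ uses of $W$. Each decoder sees exactly $V$, in the sense of Theorem~\ref{thm:eq}. If the code and its decoder have error probability $p$ on $V$, then
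\[
p\le p_e\le2JLT\,p .
\]
For a fixed channel with finite $\Sigma$, one can take $T,J=O(1/(I_\infty-R))$. No rate above $I_\infty$ is achievable with the dithered mapper $\mu$.
\item[(c)] Let $W$ be an indecomposable finite-state channel with finite alphabets. Every rate below its Shannon capacity is reached by applying (b) to a suitable mapper onto blocks of inputs, with the channel started from the corresponding stationary law.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\gamma=\delta$ in Lemma~\ref{lem:quant} and use \eqref{eq:ideal}. Condition \eqref{eq:cond} holds because $\delta\gamma\ge49\sqrt{\beta_{D-1}}$.

(b) \emph{Achievability:} Treat $T$ consecutive uses of $W$ as one use of a block channel. Its label has $LT$ bits, and each symbol is still mapped by $\mu$. Its state operator is $\Pi^T$, so at depth $D=2$ the relevant correlation is $\beta_T$.

Apply (a) to the block channel in the successive mode. Take $\delta=\max\{7\beta_T^{1/4},2^{-T}\}$, which is less than one for large $T$. We obtain a channel $V$ with $L\,\bC(V)\ge I_T-L\eta(\delta)$. A frame has $2JTn$ channel uses and $2K$ codewords, where $K=(J-1)LT+1\le JLT$. Its rate is at least $(1-1/J)Lr$. Thus every rate below
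\begin{equation}\label{eq:rate}
(1-1/J)\big(I_T-L\eta(\delta)\big)
\end{equation}
is obtained with some $r<\bC(V)$. The quantity \eqref{eq:rate} tends to $I_\infty$ as $T,J\to\infty$. Theorem~\ref{thm:eq} and Corollary~\ref{cor:pe} give the equivalence and the error bounds.

Now let $\Sigma$ be finite. Given the states $\sigma_0,\sigma_T,\sigma_{2T},\dots$, the blocks are independent, and each depends only on its two boundary states. Hence
\[
H(X_1^{kT}|Y_1^{kT})\ge kH(X_1^T|Y_1^T,\sigma_0,\sigma_T)\ge k\big(H(X_1^T|Y_1^T)-2\log|\Sigma|\big).
\]
It follows that $I_\infty-I_T\le2\log|\Sigma|/T$. Since $\eta(\delta)$ is exponentially small in $T$, \eqref{eq:rate} gives the stated orders of $T$ and $J$.

\emph{Converse:} In a frame of $t$ channel uses, the labels are i.i.d.\ uniform. The mutual information between the messages and the output, given the shared randomness, is therefore at most $I(X_1^t;Y_1^t)\le tI_\infty$. Fano's inequality completes the argument.

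(c) The capacity equals $\lim_T\frac1T\max\min_\sigma I(X_1^T;Y_1^T|\sigma_0=\sigma)$, where the maximum is over laws on $\mathcal X^T$ \cite[Secs.~4.6 and 5.9]{Gallager}. Removing the conditioning on a random initial state lowers the mutual information by at most $\log|\Sigma|$. So, for $R$ below capacity, there are $T$ and an input law with $I(X_1^T;Y_1^T)>TR$ for every initial distribution.

By continuity, we may take this input law to have dyadic probabilities. It is then the image of a uniform label under some mapper. With that mapper the block channel is mixing, and its information rate exceeds $TR$ per block. Apply (b).
\end{proof}

Part (b) lets us use any BMS coding theorem together with its own decoder. For example, Abbe and Sandon \cite{Abbe} proved that Reed--Muller codes have vanishing block error probability under maximum-likelihood decoding on every BMS channel, at rates bounded below its capacity. With our interleaver and dither, these codes therefore approach $I_\infty$ with vanishing \emph{frame} error probability on every mixing channel. For comparison, \cite{Pfister} obtains vanishing bit error probability for one scrambled Reed--Muller codeword on a class of binary-input finite-state channels.

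\subsection{Error exponent}

Fix parameters satisfying \eqref{eq:cond}. By Corollary~\ref{cor:pe}, the least frame error probability at binary rate $r$ is within the factor $DK$ of the least error probability on $V_\delta$. The two have the same exponential behavior in $n$. In particular, the random coding and sphere packing bounds \cite{Gallager} apply with
\[
E_0(\rho)=-\log\Big[\delta_*+\frac{1-\delta}{2^{\rho}L}\sum_{l,a}q_l(a)\Big(p_{l,a}^{\frac1{1+\rho}}+(1-p_{l,a})^{\frac1{1+\rho}}\Big)^{1+\rho}\Big].
\]
Here $\delta_*$ is the total erasure probability, and the sum omits discarded levels. The exponent of the scheme is thus known exactly above the critical rate of $V_\delta$. To express it per channel use, divide by $DJ$, or by $2JT$ in Theorem~\ref{thm:cap}(b).

\subsection{The cost of exactness}

Consider a Gilbert--Elliott channel. Its state is a stationary two-state chain, independent of the input, with second eigenvalue $\lambda\in(0,1)$. Both states have positive probability. In state $\sigma$, the input bit is flipped with probability $p(\sigma)\le1/2$. Let $\bar p$ be the mean of $p(\sigma)$, and assume that its variance $\varsigma^2$ is positive. Put $\theta=1-2\bar p\in(0,1)$. Then $L=1$, $\beta_k=\lambda^k$ and $\CB=\varphi(\theta)$.

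In the parallel mode, take one reliability class, so that $\gamma=\theta$. For large $D$, Theorem~\ref{thm:eq} applies with $\delta=40\lambda^{(D-1)/2}/\theta$. Since $\varphi$ is Lipschitz on $[0,\theta]$,
\begin{equation}\label{eq:GE}
\bC(V_\delta)=(1-\delta)\varphi\big((1-\delta)\theta\big)\ge\CB-O(\lambda^{D/2}).
\end{equation}

\begin{theorem}\label{thm:conv}
Let $n\ge2$ bits be sent once each over this channel. The transmission times may be random, independently of the bits and the channel. Suppose that a randomized function of the times and the $n$ received bits, with any dither removed, has law $\prod_kU(\cdot|b_k)$ for every $b\in\{0,1\}^n$, where $U$ is a binary-input channel.
\begin{enumerate}
\item[(a)] If bit $k$ is sent at time $t_0+kD$, then
\[
\bC(U)\le\frac{\CB}{1+2\varsigma\lambda^{D/2}} .
\]
\item[(b)] If the first and last times always differ by at most $(n-1)D$, then
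\[
\bC(U)\le\CB\Big[1-\frac{2\bar p}{\theta}\Big(\big(1+\varsigma^2\lambda^D/\bar p^2\big)^{1/4}-1\Big)\Big].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $U(dy|b)=(1+(-1)^b\tau(y))\bar U(dy)$, where $\bar U$ is the output law for a uniform input. Then $\bC(U)=\EE\varphi(|\tau|)$, with expectations of $\tau$ taken under $\bar U$.

If some input bits are drawn independently and uniformly, their received values are uniform and independent of the other received bits. The receiver could generate them itself. Doing this for all bits but one shows that $U$ is a degraded version of the binary symmetric channel with crossover probability $\bar p$. Hence $|\tau|\le\theta$ almost everywhere.

(a) Do the same for all bits but the first two. Their noises satisfy
\[
\EE(-1)^{N_1}=\EE(-1)^{N_2}=\theta,\qquad\EE(-1)^{N_1+N_2}=\theta^2+\Delta\le1,\qquad\Delta=4\varsigma^2\lambda^D .
\]
Take a set $H$ with $\bar U(H)>0$, and let $\tau_H$ be the conditional mean of $\tau$ on $H$. Let $g(y_1,y_2)\ge0$ be the probability that the first two outputs both lie in $H$, given the two received bits. By assumption,
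\[
\EE\,g(b_1\oplus N_1,b_2\oplus N_2)=\bar U(H)^2\big(1+(-1)^{b_1}\tau_H\big)\big(1+(-1)^{b_2}\tau_H\big).
\]
Comparing Fourier coefficients gives
\[
\frac{g(y_1,y_2)}{\bar U(H)^2}=1+\frac{\tau_H}{\theta}\big((-1)^{y_1}+(-1)^{y_2}\big)+\frac{\tau_H^2}{\theta^2+\Delta}(-1)^{y_1+y_2}.
\]
Put $t=|\tau_H|/\theta\le1$. Choose $y_1=y_2$ so that the middle term is $-2t$. Then
\[
0\le(1-t)^2-\frac{t^2\Delta}{\theta^2+\Delta}\le(1-t)^2-t^2\Delta ,
\]
so $t\le1/(1+\sqrt\Delta)$. Since $H$ was arbitrary, $|\tau|\le\theta/(1+\sqrt\Delta)$ almost everywhere. Convexity of $\varphi$ gives (a).

(b) Condition on the times, and let their successive gaps be $k_1,\dots,k_{n-1}$. Since $p(\sigma)\le1/2$, every noise pattern has probability at least $\omega=\EE\prod_ip(\sigma^{(i)})$, where $\sigma^{(i)}$ is the state governing the $i$th transmission.

Expand $\omega$ as in Lemma~\ref{lem:exp}, with $M_i$ replaced by multiplication by $p(\cdot)$ and with $G_i=\Pi^{k_i}$. Let $\xi$ be a unit vector orthogonal to the constants. Then $\Pi^k-P$ is $\lambda^k$ times the projection onto $\xi$. So, for $j>i$,
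\[
\kappa_{[i,j]}=\varsigma^2\lambda^{k_i+\dots+k_{j-1}}\langle\xi,p\xi\rangle^{j-i-1}\ge0 .
\]
Keep only the partitions into singletons and pairs $\{i,i+1\}$ with $i$ odd. Do the same with $i$ even, and take the geometric mean of the two lower bounds. With $c=\varsigma^2/\bar p^2$, this gives
\[
\omega\ge\bar p^n\prod_{i=1}^{n-1}(1+c\lambda^{k_i})^{1/2}\ge\bar p^n(1+c\lambda^D)^{(n-1)/2}=:\omega_0 .
\]
The second inequality holds because $k\mapsto\log(1+c\lambda^k)$ is convex and decreasing.

The laws of the receiver's observation, for all $2^n$ inputs, therefore dominate a common measure of mass $2^n\omega_0$. This remains true after processing. For $n$ independent uses of $U$, the largest such mass is $(1-\EE|\tau|)^n$. Since $(n-1)/(2n)\ge1/4$, we get
\[
1-\EE|\tau|\ge2\bar p(1+c\lambda^D)^{1/4}.
\]
Finally, $|\tau|\le\theta$ implies $\bC(U)\le\varphi(\theta)\EE|\tau|/\theta$, and (b) follows.
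\end{proof}

By \eqref{eq:GE} and (a), the least possible loss with equally spaced bits is $\Theta(\lambda^{D/2})$. Our scheme attains a loss $\eps$ at depth $(2+o(1))\log(1/\eps)/\log(1/\lambda)$. By (b), every placement needs depth at least $(1-o(1))\log(1/\eps)/\log(1/\lambda)$.

\section{Numerical Results}\label{sec:num}

Take the Gilbert--Elliott channel with $\lambda=0.9$ and $\bar p=0.05$. Ideal interleaving without feedback gives $\CB=0.714$ bit. Condition \eqref{eq:cond} yields the following exactly memoryless channels in the parallel mode.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Depth $D$&Erasure probability $\delta$&Crossover probability&$\bC(V_\delta)$\\\hline
161&0.01&0.0545&0.688\\
205&0.001&0.05045&0.711\\\hline
\end{tabular}
\end{center}
Each row is valid for all code lengths and all error probabilities. We have not optimized the constant in \eqref{eq:cond}.

\section{Discussion}\label{sec:disc}

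Once the receiver may add noise, the exact equivalence of \cite{IF} extends from memoryless channels to all mixing Markov channels. Combined with blocking and successive decoding, it holds at every rate below $I_\infty$. A code can therefore be designed and tested on one BMS channel, and its block error probability carries over up to a constant factor.

The results have the following limits.
\begin{itemize}
\item Exactness needs the true channel statistics and a stationary start. If the channel starts in a state $\sigma$ with $\pi(\sigma)>0$, the upper bound of Corollary~\ref{cor:pe} still holds after division by $\pi(\sigma)$.
\item As in \cite{IF}, the channels seen by different codewords may depend on each other.
\item The frame is longer than the binary code by a factor that grows as $R$ approaches $I_\infty$. We do not claim that this factor, or the error exponent per channel use, is optimal. Theorem~\ref{thm:conv} concerns only receivers that process each codeword from its own received bits.
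\end{itemize}

\appendices
\section{Sampling the Whitening Noise}

\begin{lem}
Fix a channel with finite $\Sigma$, and fix scheme parameters satisfying \eqref{eq:cond}. The whitener can be implemented exactly in $O(n)$ expected operations. Here real arithmetic, comparisons and uniform random draws have unit cost, and $\pi$, $\Pi$ and the finitely many possible matrices $M_i$ are given.
\end{lem}

\begin{proof}
A codeword occupies at most two consecutive rows, so all the required powers of $\Pi$ take $O(n)$ operations. The probabilities \eqref{eq:keep} follow from one forward pass through \eqref{eq:op}. We draw $z_1,z_2,\dots$ in order. Let $\Omega_i$ be the odds of $z_i=1$ against $z_i=0$ under $Q_a$, given the earlier values.

\emph{A uniform bound.} Introduce complex variables $\zeta_1,\dots,\zeta_{m-1}$ with $|\zeta_j|\le4$, and multiply each $c_{[j,k]}$ by $\zeta_j\cdots\zeta_{k-1}$. Define all $Z_I$ by the resulting partition expansions. The bound in \eqref{eq:rec} still holds, and so do Steps 1 and 2 of Lemma~\ref{lem:white}. Step 1 with the order of the sites reversed also gives $|Z_{[j+1,m]}/Z_{[j,m]}|\le3/2$.

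The marginal of \eqref{eq:Q} on the first $i$ coordinates involves only vectors $v$ supported in $[1,i]$. For these, separate the partitions that have an interval containing both $i$ and $i+1$. This gives $Z_m(v)=Z_i(v)Z_{[i+1,m]}(0)(1+u'(v))$, where
\[
u'=\sum_{k=0}^{i-1}\sum_{j=1}^{m-i}c_{[i-k,i+j]}\,g_{i-k}\cdots g_i\,\frac{Z_{[i+j+1,m]}(0)}{Z_{[i+1,m]}(0)} .
\]
The estimates of Step 1 yield
\[
\|u'\|_i\le\frac{3x}{2}\sum_{k\ge0}(6\beta x)^k\sum_{j\ge1}(6\beta/\gamma)^j<\frac13,
\]
since $9\beta x/\gamma<0.05$ and both geometric ratios are below $0.04$. Thus $\|(1+u')^{-1}-1\|_i\le1/2$. By \eqref{eq:flip} for $f_i$, the marginal is a nonzero constant times
\[
\big(1+\eps'(z)\big)\prod_{j\le i}\nu(z_j)\big(1+\eps_j(z)\big),\qquad|\eps'|\le\tfrac12 .
\]
Only $\nu(z_i)$, $\eps_i$ and $\eps'$ depend on $z_i$. Hence $\Omega_i$ is analytic in $\zeta$ on the closed polydisc, and $|\Omega_i|\le9$ there.

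\emph{Locality.} If $\zeta_j=0$, then $Z_m=Z_{[1,j]}Z_{[j+1,m]}$, and $\Omega_i$ is computed from the part containing $i$ alone. Consider the change in $\Omega_i$ caused by setting $\zeta_{i+k}$ to zero. It has modulus at most $18$, and it vanishes whenever one of $\zeta_i,\dots,\zeta_{i+k}$ is zero. Divide by the product of these variables and apply the maximum principle. At $\zeta=(1,\dots,1)$, the change is at most $18\cdot4^{-k-1}$.

The same argument applies on the left. Therefore the odds computed from the window $[i-k,i+k]\cap[1,m]$ differ from $\Omega_i$ by at most $9\cdot4^{-k}$. The conditional probability $\Omega_i/(1+\Omega_i)$ is approximated at least as well. By \eqref{eq:op} and \eqref{eq:Q}, this approximation costs $O((k+1)2^k)$ operations.

\emph{Exact sampling.} Draw a uniform number in $[0,1]$. Increase $k$ until this number is farther than $9\cdot4^{-k}$ from the approximate probability, or until the window covers $[1,m]$. Its comparison with the true probability is then known, and this determines $z_i$. Stage $k+1$ is needed with probability at most $18\cdot4^{-k}$. The expected cost per bit is $O\big(\sum_k(k+1)2^{-k}\big)=O(1)$.
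\end{proof}

\begin{thebibliography}{99}
\bibitem{Zehavi} E.~Zehavi, ``8-PSK trellis codes for a Rayleigh channel,'' \emph{IEEE Trans. Commun.}, vol.~40, pp.~873--884, 1992.
\bibitem{Caire} G.~Caire, G.~Taricco, and E.~Biglieri, ``Bit-interleaved coded modulation,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~927--946, 1998.
\bibitem{Martinez} A.~Martinez, A.~Guill\'en i F\`abregas, G.~Caire, and F.~Willems, ``Bit-interleaved coded modulation revisited: A mismatched decoding perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~2756--2765, 2009.
\bibitem{IF} A.~Ingber and M.~Feder, ``Parallel bit interleaved coded modulation,'' arXiv:1007.1407, 2010.
\bibitem{Hou} J.~Hou, P.~H. Siegel, L.~B. Milstein, and H.~D. Pfister, ``Capacity-approaching bandwidth-efficient coded modulation schemes based on low-density parity-check codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, pp.~2141--2155, 2003.
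\bibitem{Foschini} G.~J. Foschini, ``Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas,'' \emph{Bell Labs Tech. J.}, vol.~1, no.~2, pp.~41--59, 1996.
\bibitem{Ma} H.~Ma, W.~K. Leung, X.~Yan, K.~Law, and M.~Fossorier, ``Delayed bit interleaved coded modulation,'' in \emph{Proc. Int. Symp. Turbo Codes and Iterative Information Processing}, 2016.
\bibitem{Liao} Y.~Liao, M.~Qiu, and J.~Yuan, ``Design and analysis of delayed bit-interleaved coded modulation with LDPC codes,'' arXiv:2103.02105, 2021.
\bibitem{Mushkin} M.~Mushkin and I.~Bar-David, ``Capacity and coding for the Gilbert--Elliott channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, pp.~1277--1290, 1989.
\bibitem{Goldsmith} A.~J. Goldsmith and P.~P. Varaiya, ``Capacity, mutual information, and coding for finite-state Markov channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~868--886, 1996.
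\bibitem{Soriaga} J.~B. Soriaga, H.~D. Pfister, and P.~H. Siegel, ``Determining and approaching achievable rates of binary intersymbol interference channels using multistage decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp.~1416--1429, 2007.
\bibitem{Narayanan} K.~R. Narayanan and N.~Nangare, ``A BCJR-DFE based receiver for achieving near capacity performance on inter symbol interference channels,'' in \emph{Proc. Allerton Conf.}, 2004, pp.~763--772.
\bibitem{Li} T.~Li and O.~M. Collins, ``Design and analysis of successive decoding with finite levels for the Markov channel,'' arXiv:0905.0541, 2009.
\bibitem{Pfister} H.~D. Pfister, N.~Kashyap, J.-F. Chamberland, and G.~Reeves, ``Reed--Muller codes achieve the symmetric capacity on finite-state channels,'' arXiv:2604.15295, 2026.
\bibitem{Shuval} B.~Shuval and I.~Tal, ``Universal polarization for processes with memory,'' arXiv:1811.05727, 2018.
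\bibitem{Kasai} K.~Kasai, ``Spatially coupled MacKay--Neal codes on symmetric Markov noise: A reduction to BMS channels,'' arXiv:2610.00227, 2026.
\bibitem{LSS} T.~M. Liggett, R.~H. Schonmann, and A.~M. Stacey, ``Domination by product measures,'' \emph{Ann. Probab.}, vol.~25, pp.~71--95, 1997.
\bibitem{Scott} A.~D. Scott and A.~D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol.~118, pp.~1151--1261, 2005.
\bibitem{Barvinok} A.~Barvinok, \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{Golowich} N.~Golowich, A.~Moitra, and D.~Rohatgi, ``On learning parities with dependent noise,'' arXiv:2404.11325, 2024.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Abbe} E.~Abbe and C.~Sandon, ``A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. IEEE FOCS}, 2023, pp.~177--193.
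\end{thebibliography}

\end{document}
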